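# On the Complexity of Solving Weakly Coupled Markov Decision Problems of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision problems (MDPs) are P-complete in general, and it has been suggested that weak coupling between subproblems should make them easier. We determine how far this holds for the exact solution of MDPs with $n$ stages, a fixed number $w$ of states per stage, and a fixed number of actions. We count the policies needed to include an optimal one for every vector of terminal costs. If the per-stage probabilities of changing state are at most $1/4$ and have bounded sum, the worst-case count is

$$2^{(1+o(1))(\log_2 n)^{w-1}/(w-1)!}.$$

The lower bound uses two actions and numbers of polynomial length, and holds however small the constant bounding the sum. If $w\ge3$ and we assume only that the sum is at most $R$, where $1\le R\le n$, the worst case is $2^{\Theta(R\log^{w-1}(2n/R))}$. We deduce that bounded coupling allows exact solution in polylogarithmic time on quasi-polynomially many processors. We also obtain lower bounds for parallel algorithms based on linear comparisons.

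## 1 INTRODUCTION

A *region* of a Markov decision problem is a set of its states. The rest of the problem affects a region only through the total costs at its *exits*. A *policy cache* is a set of policies for the region that contains an optimal one for every choice of exit costs. A region with a small cache can be processed before anything is known about its surroundings, and at the same time as other regions. Versions of this idea underlie the decomposition methods of Dean and Lin (1995) and Parr (1998).

Littman, Dean, and Kaelbling (1995) contrast the P-completeness of general MDPs with the fast parallel algorithms available for deterministic ones. They propose that structure, including weak coupling between subproblems, should simplify computation, and they ask for a mathematical account of when decomposition works. They leave weak coupling informal.

This paper takes one precise reading and settles it for exact caches. The subproblems are $w$ chains of states that run side by side, and the process seldom crosses from one chain to another. Briefly, weak coupling reduces the worst-case cache size from exponential to quasi-polynomial. For three or more chains it does not reduce the size to polynomial, and each additional chain contributes another factor of order $\log n$ to the exponent. The upper and lower bounds both come from Pascal's recurrence, and their exponents agree in the leading constant.

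## 2 STAGED MARKOV DECISION PROBLEMS

A *staged MDP* has *stages* $0,\dots,n$ and *lanes* $0,\dots,d$. Its *width* is $w=d+1\ge2$. There is one state for each stage and lane. A state at stage $j\ge1$ has at most $M$ actions, each of which incurs a cost and leads to a random lane at stage $j-1$. Costs and probabilities may vary with the stage. At stage 0 the process pays the *exit cost* $x_i$ of its lane and stops.

For a discount rate $0<\gamma\le1$, the optimal total costs satisfy $v^0=x$ and $v^j=T_jv^{j-1}$, where

$$(T_jv)_i=\min_k\Big[c_i^k(j)+\gamma\sum_l p_{il}^k(j)\,v_l\Big].\tag{1}$$

A deterministic policy is *optimal* if it attains the minimum at every state. Dividing the costs of stage $j$ by $\gamma^j$ gives an equivalent undiscounted problem, so the proofs take $\gamma=1$. The results hold for every $\gamma$, which is fixed and rational in statements about bit lengths. When $\gamma<1$, identifying stage 0 with stage $n$ gives an infinite-horizon discounted MDP, which we call the *periodic* version.

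The *coupling* of stage $j$ is

$$\rho_j=\max_{i,k}\big(1-p_{ii}^k(j)\big),$$

and the coupling of the MDP is $\sum_j\rho_j$. The MDP is *lazy* if every $\rho_j\le1/4$. For example, a fine discretization of a $w$-state continuous-time problem with bounded rates on a fixed time interval is lazy, and its coupling is bounded independently of $n$.

We write $K$ for the size of the smallest cache. Logarithms are to base 2. We use three elementary facts.

**Fact A.** The exit vectors for which a given policy is optimal form a closed convex set, on which every $v^j$ is affine. This is because the policy's total costs are affine in $x$, and optimality is a system of linear inequalities in them.

**Fact B.** If the stages are divided into consecutive blocks, the product of caches for the blocks is a cache for the whole. This follows from Equation 1.

**Fact C.** Consider the *test segment*, on which $x_d=z\in[0,1]$ and all other exit costs are zero. Suppose some affine function of $(z,v^n)$ alternates in sign at $m+1$ increasing values of $z$. Then at least $m$ policies are needed to cover the segment.

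To see this, note that the function is continuous and piecewise affine in $z$. It therefore has $m$ successive affine pieces whose slopes alternate in sign. By Fact A, the interval on which one policy is optimal overlaps at most one of these pieces in more than a point.

## 3 COMPLEXITY RESULTS

Papadimitriou and Tsitsiklis (1987) showed that MDPs are P-complete and that deterministic MDPs are in NC. Later advances in exact solution (Ye, 2011; Graur et al., 2026) and in exploiting small treewidth (Asadi et al., 2020) concern sequential time. Our problems are easy sequentially, by backward induction. The question is whether their stages can be handled independently.

For deterministic staged MDPs of fixed width, $K$ is polynomial, because $O(n)$ hyperplanes determine the best exit from every state. For weakly coupled stochastic problems we know of no earlier bound on exact cache size that is subexponential in $n$, and of no superpolynomial lower bound.

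**Theorem 1.** *Fix $w=d+1\ge2$, $M\ge2$, and $R>0$. The largest $K$ among lazy staged MDPs with $n$ stages and coupling at most $R$ satisfies*

$$\log K=\frac{(\log n)^d}{d!}\pm O\big((\log n)^{d-1}\log\log n\big).$$

The next result drops laziness and lets the coupling grow.

**Theorem 2.** *Fix $w=d+1\ge3$ and $M\ge2$. For large $n$ and all $1\le R\le n$, the largest $K$ among staged MDPs with $n$ stages and coupling at most $R$ satisfies*

$$\log K=\Theta\big(R\log^d(2n/R)\big).$$

In both theorems the lower bound holds on the test segment, with two actions and rational data of $n^{O(1)}$ bits.

Call an algorithm *linear* if it learns about the exit costs only by testing the signs of affine functions of them. All its other computation is free. Value iteration, policy iteration, and min-plus matrix squaring are linear in this sense.

**Theorem 3.** *Fix $w=d+1\ge2$ and $M\ge2$.*

*(a) A staged MDP with rational data, input length $S$, and coupling $R$ can be solved exactly in time $(R+1)(\log S)^{O(1)}$ on $S^{O(1)}2^{O(\log^d n)}$ processors. For $R$ bounded by a constant, the same holds for the periodic version.*

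*(b) A deterministic linear algorithm that finds an optimal policy, using $n^{O(1)}$ tests per round, needs $\Omega(\log^{d-1}n)$ rounds in the worst case on the class of Theorem 1. On the class of Theorem 2 it needs $\Omega(R\log^d(2n/R)/\log n)$ rounds.*

By the standard simulation of parallel time by space (Borodin, 1977), part (a) solves staged MDPs of fixed width and polylogarithmic coupling in polylogarithmic space. They are therefore not P-complete unless all of P can be solved in such space.

## 4 ALGORITHMS AND ANALYSIS

This section proves the two halves of Theorem 1 and then derives the other theorems from them.

### 4.1 AN UPPER BOUND ON CACHE SIZE

Consider a lazy MDP with coupling at most $R$ and at most $2^h$ stages. We show that

$$\log K\le\binom hd+O\big((R+\log 2M)(h+1)^{d-1}\big),\tag{2}$$

with a constant that depends only on $w$. Taking $h=\lceil\log n\rceil$ gives the upper bound in Theorem 1. The analysis has six steps.

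**1. Show that the stages nearly preserve distances.**

Adding a constant to every exit cost changes no decision. We therefore work modulo constant vectors, in $\mathbb R^d$ with coordinates $v_i-v_0$. The span $\mathrm{sp}(u)=\max_i u_i-\min_i u_i$ is a norm on this space.

Let $u=v-v'$. The number $(T_jv-T_jv')_i$ lies between the least and greatest, over $k$, of $\sum_l p^k_{il}(j)u_l$. Each of these is within $\rho_j\,\mathrm{sp}(u)$ of $u_i$. Hence

$$\mathrm{sp}(T_jv-T_jv'-u)\le2\rho_j\,\mathrm{sp}(u).$$

Since $2\rho_j\le1/2$, the map $T_j$ is the identity plus a contraction. It is thus a bijection that multiplies span distances by factors between $1-2\rho_j\ge e^{-4\rho_j}$ and $1+2\rho_j$.

Call a set of consecutive stages a *run*. The composition of the maps in any run is a bijection. Both it and its inverse are $L$-Lipschitz in the Euclidean norm, where $L=C_we^{4R}$. Here and below, $C_w\ge1$ denotes a constant depending only on $w$.

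**2. Reduce the problem to counting convex cells.**

Delete duplicate actions. Two actions at one state then tie only on a hyperplane, if at all. A *cell* of a run is a nonempty set consisting of all the exit vectors for which one particular policy is the unique optimum. Cells are open, convex, and disjoint, and the map of the run is affine on each.

Every point outside the cells lies on a *tie surface*, the preimage of one of these hyperplanes under the preceding stages of the run. There are at most $wM^2$ tie surfaces per stage. By Step 1 they are closed and nowhere dense, so the cells have dense union. By Fact A, the policies of the cells form a cache.

**3. Count cells according to the number of directions in which they are large.**

Let $U(z,r)$ be the closed ball with center $z$ and radius $r$. A *$k$-disc* is a closed ball in a $k$-dimensional affine subspace, so a 0-disc is a point.

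Let $\mathcal A$ be a finite family of disjoint open convex sets. Define $\lambda_k(\mathcal A)$ as the maximum, over $z$ and $r>0$, of the number of members that contain a $k$-disc of radius $r$ centered in $U(z,r)$. In particular, $\lambda_0(\mathcal A)=|\mathcal A|$.

For $a\ge1$, a ball of radius $ar$ can be covered by $(3a)^d$ balls of radius $r$. Therefore

$$\#\{A\in\mathcal A: A\text{ contains a $k$-disc of radius $r$ centered in }U(z,ar)\}\le(3a)^d\lambda_k(\mathcal A).\tag{3}$$

Suppose a bijection $F$ is affine on each member of $\mathcal A$, and both $F$ and $F^{-1}$ are $L$-Lipschitz. Take a $k$-disc of radius $r$ in $F(A)$ centered in $U(z,r)$. Its preimage contains a $k$-disc of radius $r/L$ centered in $U(F^{-1}z,Lr)$. By Equation 3,

$$\lambda_k(F\mathcal A)\le(3L^2)^d\lambda_k(\mathcal A).\tag{4}$$

**4. Bound the counts for an overlay.**

Let $\mathcal A\wedge\mathcal A'$ be the family of nonempty intersections $A\cap A'$. We claim that, for $0\le k<d$,

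$$\lambda_k(\mathcal A\wedge\mathcal A')\le10^{4d}\big[\lambda_k(\mathcal A)\lambda_{k+1}(\mathcal A')+\lambda_k(\mathcal A')\lambda_{k+1}(\mathcal A)\big].\tag{5}$$

After translation and scaling, we must count the pairs $(A,A')$ whose intersection contains a unit $k$-disc centered in $U(0,1)$.

For a set $A$ occurring in such a pair, define its *thickness* as the least $\delta$ for which $A\cap U(0,2)$ lies within distance $\delta$ of some $k$-dimensional affine subspace $E_A$. The minimum exists by compactness. It is positive because $A$ is open, and it is at most 2. Define the thickness of $A'$ in the same way.

Charge each pair to its thinner member. At most $\lambda_k(\mathcal A)$ sets $A$ occur. By symmetry, it suffices to fix one of them, with thickness $\delta$, and show that it has at most $10^{4d}\lambda_{k+1}(\mathcal A')$ partners of thickness at least $\delta$. Let $A'$ be such a partner, and let $D\subseteq A\cap A'$ be a unit $k$-disc with center $o\in U(0,1)$.

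*The partner extends in one more direction.* Some $q\in A'\cap U(0,2)$ lies at distance $\tau\ge\delta/2$ from the affine hull of $D$. Write $q=q_0+\tau\nu$, where $q_0$ is in that hull and $\nu$ is a unit vector normal to it. Then $|q_0-o|\le3$.

For $y\in D$ with $|y-o|\le3/4$, and $0\le\theta\le1/16$, put

$$y'=o+\frac{(y-o)-\theta(q_0-o)}{1-\theta}.$$

Then $|y'-o|\le1$, so $y'\in D$. By convexity, $A'$ contains $(1-\theta)y'+\theta q=y+\theta\tau\nu$. Thus $A'$ contains a cylinder of height $\delta/32$ over the concentric subdisc of radius $3/4$. In particular, for every $y\in D$ with $|y-o|\le1/2$, it contains a $(k+1)$-disc of radius $\delta/64$ centered at $y+(\delta/64)\nu$.

*Such a disc lies near one of a few fixed points.* We construct a set $Y$ of at most $17^d$ points, depending only on $A$, such that some $y\in D$ with $|y-o|\le1/2$ is within $2\delta$ of $Y$.

If $\delta\ge1/2$, take $Y=\{0\}$ and $y=o$. Otherwise let $Y$ be a $1/4$-net of $E_A\cap U(0,2)$ with at most $17^d$ points. For a unit vector $u$ parallel to $D$, both $o+u$ and $o-u$ are within $\delta$ of $E_A$. The component of $u$ normal to $E_A$ therefore has length below $1/2$, and its projection onto $E_A$ has length above $1/2$. The subdisc of radius $1/2$ thus projects onto a set containing a $k$-disc of radius $1/4$ centered in $E_A\cap U(0,2)$. That disc contains a point of $Y$, and the corresponding point $y$ is within $\delta$ of it.

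Each partner therefore contains a $(k+1)$-disc of radius $\delta/64$ centered within $3\delta$ of $Y$. By Equation 3 with $a=192$, there are at most $(17\cdot576)^d\lambda_{k+1}(\mathcal A')$ partners. Since $17\cdot576<10^4$, Equation 5 follows.

**5. Bound $\lambda_{d-1}$ by surface area.**

Let $\Lambda_k(h)$ be the largest $\lambda_k$ of the family of cells of any run with at most $2^h$ stages. Let $\omega$ be the volume of a unit $(d-1)$-disc. Area means $(d-1)$-dimensional measure.

Normalize as in Step 4. If a cell contains a unit $(d-1)$-disc centered in $U(0,1)$, then its intersection with $U(0,2)$ is a convex body with boundary area at least $\omega$. This boundary lies in the union of the tie surfaces and the sphere of radius 2. By Step 1, each tie surface has area at most $(2L^2)^{d-1}\omega$ inside that sphere.

Almost every boundary point of a convex body has a unique supporting hyperplane. A point can have this property for at most two bodies with disjoint interiors. Summing areas gives

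$$\Lambda_{d-1}(h)\le C_wM^2L^{2d}\,2^h.\tag{6}$$

**6. Solve the recurrence.**

Split a run into two halves. Let the half applied first have map $F$ and cells $\mathcal A$, and let the other half have cells $\mathcal A'$. The cells of the whole run are $F^{-1}(F\mathcal A\wedge\mathcal A')$. Equation 5 and two uses of Equation 4 give

$$\Lambda_k(h)\le\Gamma\,\Lambda_k(h-1)\Lambda_{k+1}(h-1),\qquad\Gamma=2\cdot10^{4d}(3L^2)^{2d}.$$

Set $f_k(h)=\log(\Gamma\Lambda_k(h))$, so that $f_k(h)\le f_k(h-1)+f_{k+1}(h-1)$. A single stage has at most $M^w$ cells. Together with Equation 6, this gives $f_k(0)\le\alpha$ and $f_{d-1}(h)\le h+\alpha$ for some $\alpha=O(R+\log2M)$. Induction using Pascal's identity now yields, for $0\le k<d$,

$$f_k(h)\le\binom h{d-k}+\alpha\sum_{i<d-k}\binom hi.$$

The case $k=0$ proves Equation 2.

### 4.2 A MATCHING FAMILY OF EXAMPLES

Let $Z_m$ be the *zigzag* function that equals $i\bmod2$ at $i/m$ for $i=0,\dots,m$, is affine between these points, and is constant on each side of $[0,1]$. Then $Z_{m'}\circ Z_m=Z_{mm'}$.

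Our maps are invertible, so they cannot replace a value by a zigzag of that value. We instead compute a value, add a much smaller zigzag of it, and undo the original computation. To leading order, only the new zigzag remains.

**1. Express the construction as a register program.**

A *program* acts on real registers $r_1,\dots,r_d$ through instructions

$$r_l\leftarrow r_l+b+\eta\,(\theta-r_a)^+,\tag{7}$$

where $u^+=\max(u,0)$. This instruction *reads* $r_a$, *writes* $r_l$, and has *slope* $\eta$. We allow $a=l$ and require $|\eta|\le1/2$.

Every instruction has an inverse that reads and writes the same registers. If $a\ne l$, negate $b$ and $\eta$. If $a=l$, replace $(b,\eta,\theta)$ by $(-b,-\eta/(1-\eta),\theta+b)$.

To *scale* a program $Q$ by $\sigma>0$, multiply every $b$ and $\theta$ by $\sigma$. The result computes $r\mapsto\sigma Q(r/\sigma)$ and has the same slopes.

We will compare executions of one program on two inputs, using the following *difference rule*. If the two register vectors differ by $\Delta$, Instruction 7 changes only $\Delta_l$, and by at most $|\eta||\Delta_a|$.

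**2. Implement each instruction by one stage.**

Suppose all slopes have magnitude at most $\mu\le1/4$. Represent the registers after stage $j$ by

$$r_i=(v^j_i-v^j_0)/(1-\mu)^j.$$

Give every lane a zero-cost action that moves to lane 0 with probability $\mu$ and otherwise stays in its lane. These actions alone leave the registers unchanged.

To implement Instruction 7 at stage $j$, give a second action to some of the lanes: to lane $l$ if $\eta<0$, and to every lane except $l$ otherwise. This action diverts probability $(1-\mu)|\eta|$ from lane 0 to lane $a$, and has cost $-(1-\mu)^j|\eta|\theta$. Its total cost exceeds that of the first action by $(1-\mu)^j|\eta|(r_a-\theta)$.

Minimization therefore lowers the total cost in the chosen lanes by $(1-\mu)^j|\eta|(\theta-r_a)^+$. For either sign of $\eta$, this adds $\eta(\theta-r_a)^+$ to $r_l$ and fixes the other registers. Finally, add $(1-\mu)^jb$ to the costs in lane $l$. The stage has at most two actions per state and coupling at most $\mu$.

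**3. Build short programs for long zigzags.**

The programs depend on a small parameter $t>0$. In this step, $O(\cdot)$ refers to $t\to0$. Its constants may depend on the integer parameters, but are uniform in the input $z$.

**Lemma.** *For $1\le j\le d$ and $h\ge0$ there is an integer $\kappa(j,h)\in[0,(h+1)^{2j-2}]$ with the following property. Let $g\ge1$ be an integer, and put $e=g+\kappa(j,h)$ and $m=2^{\binom hj}$. There is a program $Q(j,h,g)$ on $r_1,\dots,r_j$ such that:*

*(i) It has at most $2^{h+1}(h+3)^{j-1}$ instructions.*

*(ii) All its slopes are $O(t)$. Instructions that read $r_j$ and write a lower register have slope $O(t^g)$.*

*(iii) If initially $r_j=z\in[-1,2]$ and the lower registers are $O(t^e)$, then the program changes $r_j$ by $t^e(Z_m(z)+O(t))$ and changes the lower registers by $O(t^{e+g})$.*

*Proof.* We use induction on $j$. For $j=1$, take $\kappa=0$ and write

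$$Z_m(z)=Z_m(1)+\sum_{i=0}^m\beta_i\,(i/m-z)^+,$$

where the $\beta_i$ are integers of magnitude at most $2m$. Use one instruction on $r_1$ for each summand, with slope $t^g\beta_i$, and include the constant $t^gZ_m(1)$ in one of them. The register stays within $O(t^g)$ of $z$, so its total change is $t^gZ_m(z)+O(t^{2g})$. There are $2^h+1$ instructions.

Now assume the lemma for $j$, and fix $h$ and $g$. Call $r_{j+1}$ the *input*, $r_j$ the *signal*, and the registers below them the *workspace*. Put

$$\kappa^*=(h+1)^{2j-2},\qquad g_s=(h-s+1)\kappa^*,\qquad m_s=2^{\binom s{j+1}}.$$

We construct programs $P_0,\dots,P_h$ and exponents $a_0,\dots,a_h$ with two properties.

- The program $P_s$ never writes the input, and all its slopes are $O(t)$. Instructions that read the input have slope $O(t^g)$. Those that read the signal and write the workspace have slope $O(t^{g_s})$.
- Started with input $z\in[-1,2]$ and all other registers zero, $P_s$ ends with

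$$\text{signal}=t^{a_s}\big(Z_{m_s}(z)+O(t)\big),\qquad\text{workspace}=O(t^{a_s+g_s}).\tag{8}$$

Let $a_0=g$, and let $P_0$ add $t^gZ_1(z)$ to the signal. Two instructions suffice, since $Z_1(z)=1-(1-z)^++(-z)^+$.

For $s<h$, put $e_s=g_{s+1}+\kappa(j,s)$ and $a_{s+1}=a_s+e_s$. The program $P_{s+1}$ has three parts:

1. Run $P_s$.
2. Run $Q(j,s,g_{s+1})$, scaled by $t^{a_s}$.
3. Run the inverse of $P_s$.

The first property is inherited because $g_{s+1}\le g_s$. For the second, note that $e_s\le g_s$. Equation 8 therefore supplies the hypothesis of (iii) for part 2 when $t$ is small. Zigzags are Lipschitz, and $m_s2^{\binom sj}=m_{s+1}$ by Pascal's identity. So part 2 changes the signal by

$$t^{a_{s+1}}\big(Z_{m_{s+1}}(z)+O(t)\big)$$

and the workspace by $O(t^{a_{s+1}+g_{s+1}})$.

Without part 2, part 3 would restore the initial registers exactly. Apply the difference rule to the executions of part 3 with and without part 2. Their inputs always agree. By induction over the instructions, each write to the signal alters its difference by $O(t^{a_{s+1}+1})$, and each write to the workspace alters its difference by $O(t^{a_{s+1}+g_{s+1}})$. This proves Equation 8 for $s+1$.

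We now define $Q(j+1,h,g)$. It runs $P_h$, then the instruction

$$r_{j+1}\leftarrow r_{j+1}+t-t(1-r_j)^+,$$

and then the inverse of $P_h$. The middle instruction adds $tr_j$ whenever $r_j\le1$, which holds for small $t$.

Set $e=a_h+1$. Then $\kappa(j+1,h)=1+\sum_{s<h}e_s$ is independent of $g$, and it is at most $1+h(h+1)\kappa^*\le(h+1)^{2j}$. Property (ii) follows from the first property of $P_h$.

For (iii), initial values $O(t^e)$ in the lower registers perturb the output of $P_h$ by $O(t^e)$. The middle instruction therefore adds $t^e(Z_{m_h}(z)+O(t))$ to the input. The inverse of $P_h$ leaves the input alone. By the difference rule, it restores the other registers to within $O(t^{e+g})$.

For (i), the lengths satisfy $|P_0|=2$ and $|P_{s+1}|\le2|P_s|+2^{s+1}(h+3)^{j-1}$. Hence

$$2|P_h|+1\le2^{h+1}\big(3+h(h+3)^{j-1}\big)\le2^{h+1}(h+3)^j.\qquad\blacksquare$$

**4. Count the policies.**

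Given a large $n$, let $h$ be the largest integer with $2^{h+1}(h+3)^{d-1}\le n$. Then $h=\log n-O(\log\log n)$. Let $\mu$ be the largest power of two not exceeding $\min(1/4,R/n)$.

Take $Q(d,h,1)$, and choose $t$ small enough that two conditions hold. Every slope must have magnitude at most $\mu$. On each input $z=i/m$, $0\le i\le m$, with the lower registers zero, the change in $r_d$ must be within $t^e/4$ of $t^eZ_m(z)$.

Implement this program as in Step 2, and pad it with stages that do nothing. The resulting MDP is lazy and has coupling at most $R$. On the test segment, the final value of $r_d-z-t^e/2$ alternates in sign at the points $i/m$. By Fact C,

$$\log K\ge\binom hd=\frac{(\log n)^d}{d!}-O\big((\log n)^{d-1}\log\log n\big).$$

**5. Bound the lengths of the numbers.**

Every instruction is obtained from one written explicitly above by scaling by a power of $t$ and possibly inverting. By the bound on $\kappa$, its parameters are rational functions of $t$ with polylogarithmic degree and coefficient length.

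Execute the program on $z=i/m$, treating $t$ as a positive infinitesimal. Each instruction then performs one affine update. Over a common denominator, each update increases the degrees and coefficient lengths by a polylogarithmic amount. Thus every branch in Instruction 7, and each condition in Step 4, is decided by the sign of a rational function whose degree and integer coefficient length are polynomial in $n$.

A nonzero integer polynomial with coefficients of magnitude at most $H$ has no root in $(0,1/(H+1))$. So all these signs have their limiting values at $t=2^{-n^c}$, for a suitable constant $c$. With this $t$, all probabilities and costs have $n^{O(1)}$ bits. This completes the proof of Theorem 1.

### 4.3 STRONGER COUPLING

We prove Theorem 2, beginning with the upper bound. Make each stage with $\rho_j>1/4$ a block of its own. Also cut after every stage at which the running sum of the $\rho_j$ reaches a new integer, and after every $\lceil n/R\rceil$ stages.

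This gives $O(R)$ blocks. Each is either a single stage, which has at most $M^w$ policies, or a lazy run with coupling at most $5/4$ and length at most $\lceil n/R\rceil$. Equation 2 and Fact B give $\log K=O(R\log^d(2n/R))$.

For the lower bound, Theorem 1 covers $1\le R<2$, so assume $R\ge2$. Since $d\ge2$, we may use the program $P_h$ from the construction of $Q(d,h,1)$. Let $m=2^{\binom hd}$. Implement $P_h$ with coupling at most 1. Choose $t$, as in Steps 4 and 5 of Section 4.2, so that $t^{-a_h}r_{d-1}$ ends within $1/4$ of $Z_m(z)$ at each $z=i/m$.

Append one stage in which lane $d$ moves to lane $d-1$ and every other lane moves to lane 0. With a suitable cost in lane $d$, the resulting *block* sends the exit vector $(0,\dots,0,z)$ to $(0,\dots,0,\sigma\varphi(z))$, modulo constants. Here $\sigma>0$ is independent of $z$, and

$$\varphi(z)=2t^{-a_h}r_{d-1}-\tfrac12,$$

where $r_{d-1}$ is the signal output by $P_h$. The function $\varphi$ is continuous on $\mathbb R$. At $i/m$ it is at most 0 for even $i$ and at least 1 for odd $i$. The block has coupling at most 2 and at most $\ell(h)=2^{h+1}(h+3)^{d-1}$ stages.

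Concatenate $q$ blocks, multiplying the costs in successive blocks by $1,\sigma,\sigma^2,\dots$. The output is a positive multiple of the $q$-fold iterate of $\varphi$.

Suppose a continuous function $G$ is alternately at most 0 and at least 1 at $u+1$ increasing points. By the intermediate value theorem, it passes in order through $0,1/m,\dots,1$ and back, making $u$ traversals in all. Then $\varphi\circ G$ alternates in the same way at $um+1$ points. Induction and Fact C give $K\ge m^q$.

Take $q=\lfloor\min(R/2,n/\ell(d))\rfloor=\Theta(R)$. Let $h\ge d$ be the largest integer with $\ell(h)\le n/q$, and pad to $n$ stages. Then $h=\Theta(\log(2n/R))$, and

$$\log K\ge q\binom hd=\Omega\big(R\log^d(2n/R)\big).$$

The numbers still have polynomial length. This proves Theorem 2.

### 4.4 PARALLEL SOLUTION

The algorithm for Theorem 3(a) is as follows.

1. Divide the stages into blocks as at the start of Section 4.3, using $\max(R,1)$ in place of $R$.
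2. For each block consisting of one stage, list all its policies.
3. For every other block, in parallel, list the policies of its cells:
   - (a) Recursively list those of its two halves, starting from single stages.
   - (b) Form all pairs, and keep those whose combined policy is uniquely optimal for some exit vector.
4. Starting from the given exit costs, visit the blocks in order. In each block, test all listed policies in parallel, select an optimal one, and pass its total costs to the next block.

The total costs of a fixed policy are affine functions of the exit vector, and can be computed by parallel prefix products of constant-size matrices. Step 3(b) then asks whether $O(n)$ strict linear inequalities in $d$ variables have a solution. By Helly's theorem, it suffices to test every subsystem of at most $d+1$ inequalities, and these tests are independent and of constant size.

All numbers have polynomial length. The recursion has depth $O(\log n)$, and by Equation 2 every list has size $2^{O(\log^dn)}$. Steps 1–3 therefore take polylogarithmic time on the stated number of processors. Step 4 takes polylogarithmic time for each of $O(R+1)$ blocks.

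For the periodic version with bounded $R$, form the product of the block caches, which has size $2^{O(\log^dn)}$. It contains a policy that is optimal when the exit costs equal the periodic problem's optimal total costs at stage $n$. That policy attains the minimum in all the periodic optimality equations, so it is optimal for the periodic problem. To find it, evaluate every cached policy by solving a $w\times w$ linear system, and check those equations.

For part (b), fix one of our examples and vary only $z$ on the test segment. A round of $W$ affine sign tests divides an interval into at most $2W+1$ parts. After $u$ rounds the algorithm thus has at most $(2W+1)^u$ possible outputs, and these policies must cover the segment. The lower bounds of Theorems 1 and 2 give the result.

## 5 RELATED METHODS OF ANALYSIS

The closest results we know concern shortest paths whose edge costs depend linearly on a parameter. Gusfield (1980) used repeated halving to bound the number of breakpoints by $n^{O(\log n)}$, and Carstensen (1983) constructed examples with $n^{\Omega(\log n)}$. Mulmuley and Shah (2001) turned such examples into parallel lower bounds. Theorem 3(b) uses an elementary form of the same principle. Barth et al. (2022) give quasi-polynomial upper bounds for several parameters. Those problems are deterministic, and their parameters may enter every edge. In ours they enter only at the exits, and the superpolynomial growth is due to the random transitions.

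Charging an intersection to the smaller of two objects is standard in the study of low-density geometric scenes (de Berg et al., 2002). That argument is essentially the case $k=0$ of Equation 5. We extend it to the hierarchy $\lambda_0,\dots,\lambda_{d-1}$, in which each count controls the growth of the one before.

The lower bound borrows three ideas. Composing zigzags is familiar from depth separations for neural networks (Telgarsky, 2016). Recursively computing and undoing intermediate results comes from reversible computation (Bennett, 1989). Representing signed quantities relative to a common offset was used by Balaji et al. (2019) to simulate programs by value iteration. Our construction must also keep every step close to the identity and reuse a workspace that is never restored exactly. The graded exponents $g_s$ make this possible.

## 6 SUMMARY AND CONCLUSIONS

We have studied staged MDPs with fixed width $w$ and a fixed number of actions. For lazy problems with bounded coupling, the logarithm of the worst-case exact cache size is asymptotically $(\log n)^{w-1}/(w-1)!$, and this leading term does not depend on how small the coupling bound is. For $w\ge3$ and coupling at most $R\in[1,n]$, the logarithm is $\Theta(R\log^{w-1}(2n/R))$. Given quasi-polynomially many processors, parallel time is at most $R+1$ times a polylogarithmic factor.

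The lower bounds concern exact optimality and rely on very small differences in cost. They do not rule out small approximate caches. We also leave open whether polynomially many processors suffice for polylogarithmic time at each fixed width and bounded coupling. If a linear algorithm achieves this, Theorem 3(b) shows that the exponent of the logarithm must grow with the width.
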